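# Sharp Tail Thresholds for the Mixing of Conditional Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Markov Chains (or Linear-Chain Conditional Random Fields) are normalized globally, so an unlikely hidden state carries information about observations that are still to come. This paper asks how far that information can reach when the observations are independent and the feature functions are unbounded. Let $\Delta$ be the range of the log-potentials at one time point. The joint sequence of observations and hidden states is exponentially $\rho$-mixing if $\Delta$ has some exponential moment, and exponentially $\psi$-mixing if $\mathbb{E}[e^{\Delta}]<\infty$. Neither tail condition can be weakened, except that the first is unnecessary for two hidden states. The hidden states on their own are always exponentially $\psi$-mixing. We also find a phase transition in a model with linear features, and a counterexample to a published theorem on conditional covariances.

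## 1 Introduction

Conditional Random Fields describe the distribution of hidden states given observations [1]. When the underlying graph is a chain, they are called Conditional Markov Chains (CMC). Their distinctive property is global normalization: the transition probabilities at time $t$ depend on all later observations. Hence a hidden state that contradicts the past observations is evidence that unusual observations will follow. With unbounded feature functions, this evidence can be arbitrarily strong.

CMCs of infinite length were introduced in [2] for bounded features. Sinn and Chen [3] allow unbounded features and study conditional covariances and finite-window approximations. In [4] they prove a conditional Central Limit Theorem, and an unconditional one provided that the conditional means are asymptotically normal. In statistical physics, the joint law of spins and finite-valued disorder is studied in [5], where the one-dimensional random field model is noted to be Gibbsian. Rates of $\alpha$-mixing for Markov chains in random environments are given in [6,7,8]. There the transition kernel depends only on the current environment. For positive kernels on a finite set and independent environments, this gives $\psi$-mixing whatever the tails. To our knowledge, the $\rho$-, $\varphi$- and $\psi$-mixing of CMCs with unbounded features has not been studied.

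The present paper asks which tails of the features guarantee each of these properties. We take independent observations, so that all dependence is created by the model. Suppose the range of the log-potentials is at most $G(x)$. The table gives the exact condition under which every such model has the stated property.

| Sequence | Property | Two states | Three or more states |
|---|---|---|---|
| Joint | $\rho$-mixing | none | $\mathbb{E}[e^{\varepsilon G}]<\infty$ for some $\varepsilon>0$ |
| Joint | $\varphi$- or $\psi$-mixing | $\mathbb{E}[e^{G}]<\infty$ | $\mathbb{E}[e^{G}]<\infty$ |
| Hidden states | $\psi$-mixing | none | none |

Sec. 2 defines the model and proves a decoupling lemma. Sec. 3 establishes the first row and shows that, for three or more states, the same threshold governs the Central Limit Theorem. It also disproves Theorem 2 of [3]. Sec. 4 establishes the second row and the phase transition. Sec. 5 treats the hidden states, and Sec. 6 concludes.

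## 2 Conditional Markov Chains

**Preliminaries.** The observations $\boldsymbol X=(X_t)_{t\in\mathbb Z}$ take values in a Polish space $\mathcal X$, and the hidden states $\boldsymbol Y=(Y_t)_{t\in\mathbb Z}$ in $\mathcal Y=\{1,\dots,q\}$ with $q\ge2$. Write $Z_t=(X_t,Y_t)$. Feature functions $\boldsymbol f$ and weights $\boldsymbol\lambda$ define the matrix $M(x)$ with entries $m(x,i,j)=\exp(\boldsymbol\lambda^\top\boldsymbol f(x,i,j))$. Our standing assumption is:

(A1) The feature functions are measurable and finite, and the $X_t$ are independent with common law $\mu$.

The size of the features is measured by
$$\Delta(x)=\max_{i,j}\log m(x,i,j)-\min_{i,j}\log m(x,i,j).$$
A model is *dominated* by a measurable $G:\mathcal X\to[0,\infty)$ if $\Delta\le G$. Put $\Delta_t=\Delta(X_t)$, $M_t=M(X_t)$ and $M_{s,t}=M_{s+1}\cdots M_t$. Constants $C<\infty$ and $\theta\in(0,1)$ may depend on the model and change from line to line.

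For positive vectors $u,v$ and a positive matrix $P$, let
$$R(u)=\frac{\max_i u(i)}{\min_i u(i)},\qquad d(u,v)=\log R(u/v),\qquad D(P)=\log\max_{i,j,k,l}\frac{p_{ik}p_{jl}}{p_{jk}p_{il}}.$$
Thus $D=-\log\phi$ in the notation of [3]. As in [2,3], we use Birkhoff's contraction theorem [9, Ch. 3]. With $\tau(P)=\tanh(D(P)/4)$, it gives
$$d(Pu,Pv)\le D(P),\qquad d(Pu,Pv)\le\tau(P)\,d(u,v),\qquad \tau(PQ)\le\tau(P)\tau(Q).$$
The first bound also holds for nonnegative $u,v\neq0$. Write $D_{s,t}=D(M_{s,t})$, which can only decrease when the interval grows. Note that $D(P^\top)=D(P)$ and $D(M_t)\le2\Delta_t$.

**Definition.** Let $a_t$ and $b_t$ be the limits of $M_{t-n,t}^\top\mathbf 1$ and $M_{t,t+n}\mathbf 1$ as $n\to\infty$, after normalization to probability vectors. They exist almost surely by Birkhoff's theorem. The vector $a_t$ depends only on $(X_s)_{s\le t}$, and $b_t$ only on $(X_s)_{s>t}$. The CMC of [2,3] is the stationary process given by
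$$\mathbb P(Y_s=y_s,\dots,Y_t=y_t\mid\boldsymbol X)=\frac{a_s(y_s)\prod_{r=s+1}^t m(X_r,y_{r-1},y_r)\;b_t(y_t)}{a_s^\top M_{s,t}\,b_t}.\tag{1}$$

**Mixing coefficients.** Let $\mathcal P_t=\sigma(Z_s:s\le t)$ and $\mathcal F_n=\sigma(Z_s:s>n)$. Define
$$\alpha(n)=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|,\qquad \rho(n)=\sup|\mathrm{Corr}(U,V)|,$$
$$\varphi(n)=\sup|\mathbb P(B\mid A)-\mathbb P(B)|,\qquad \psi(n)=\sup\Big|\frac{\mathbb P(B\mid A)}{\mathbb P(B)}-1\Big|.$$
The suprema are over non-null $A\in\mathcal P_0$, $B\in\mathcal F_n$, and over $U\in L^2(\mathcal P_0)$, $V\in L^2(\mathcal F_n)$. Mixing means that the coefficient tends to zero, and exponential mixing that it is at most $C\theta^n$ for large $n$. The implications are $\psi\Rightarrow\varphi\Rightarrow\rho\Rightarrow\alpha$ (see [10]).

For $g:\mathcal X\times\mathcal Y\to\mathbb R$, let $S_n(g)=n^{-1/2}\sum_{t=1}^n(g(Z_t)-\mathbb E[g(Z_t)])$. Ibragimov's theorems [11,12] state that $S_n(g)$ converges in law to $N(0,\sigma^2(g))$, where $\sigma^2(g)=\sum_{k\in\mathbb Z}\mathrm{Cov}(g(Z_0),g(Z_k))$, in either of two cases: $g$ is bounded and $\alpha(n)$ decays exponentially, or $g$ is square-integrable and $\rho(n)$ decays exponentially.

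**Basic properties.** Part (iii) of the next proposition describes how the past informs the future.

**Proposition 1.** *Suppose that* (A1) *holds, and let* $\pi_t(i)=\mathbb P(Y_t=i\mid\boldsymbol X)$.

(i) *We have* $\pi_t(i)=a_t(i)b_t(i)/a_t^\top b_t\ge a_t(i)b_t(i)$. *Moreover,* $R(a_t)\le e^{\Delta_t}$ *and* $R(b_t)\le e^{\Delta_{t+1}}$.

(ii) *Given* $\boldsymbol X$ *and* $Y_t$, *the states before and after* $t$ *are independent. Their laws involve* $\boldsymbol X$ *only through* $(X_s)_{s\le t}$ *and* $(X_s)_{s>t}$, *respectively.*

(iii) *Given* $\mathcal P_t$, *the sequence* $(X_s)_{s>t}$ *has a density proportional to* $b_t(Y_t)/a_t^\top b_t$ *with respect to its unconditional law.*

*Proof.* Parts (i) and (ii) follow from (1) and the relations $a_t\propto M_t^\top a_{t-1}$ and $b_t\propto M_{t+1}b_{t+1}$. By (ii), the law of $(Y_s)_{s\le t}$ given $\boldsymbol X$ involves the later observations only through $\pi_t(Y_t)$. Bayes' formula gives (iii). $\square$

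The reversed process $(X_{1-t},Y_{-t})$ is a CMC with transposed matrices. Hence every statement has a mirror image in which $a$ and $b$ are exchanged.

**Lemma 1.** *Under* (A1), $\mathbb E[1-e^{-D_{0,n}}]\le C\theta^n$. *If also* $\mathbb E[e^{\varepsilon\Delta_0}]<\infty$ *for some* $\varepsilon>0$, *then for each fixed* $r\ge1$ *we have* $\|e^{D_{0,n}}-1\|_r\le C\theta^n$ *for large* $n$.

*Proof.* Since $1-e^{-D}\le4\tanh(D/4)$, the first expectation is at most $4(\mathbb E[\tanh(\Delta_0/2)])^n$. Next, $D_{0,n}\le2\min_{1\le t\le n}\Delta_t$, and this minimum exceeds $z$ with probability at most $(\mathbb E[e^{\varepsilon\Delta_0}])^ne^{-n\varepsilon z}$. Hence $\mathbb E[e^{2rD_{0,n_0}}]<\infty$ for some $n_0$. For $n\ge n_0$, the Cauchy–Schwarz inequality gives
$$\mathbb E[(e^{D_{0,n}}-1)^r]\le\mathbb E[e^{2rD_{0,n_0}}]^{1/2}\,\mathbb E[1-e^{-D_{0,n}}]^{1/2}.\qquad\square$$

To compare the model with one in which past and future are independent, fix $0<k<n$. Take independent copies $(\boldsymbol X',\boldsymbol Y')$ and $(\boldsymbol X'',\boldsymbol Y'')$ of the CMC. Realize $\boldsymbol X$ by *splicing at* $k$, that is, $X_t=X'_t$ for $t\le k$ and $X_t=X_t''$ for $t>k$. For a $\mathcal P_0$-measurable $U$ and an $\mathcal F_n$-measurable $V$, let $U'$ and $V''$ be the same functions of the first and second copy.

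**Lemma 2.** *Under* (A1), *there is a random variable* $\Lambda$ *with* $|\log\Lambda|\le D_{0,k}+D_{k,n}$ *such that*
$$\mathbb E[UV\,\Psi(\boldsymbol X)]=\mathbb E[\Lambda\,U'V''\,\Psi(\boldsymbol X)]$$
*whenever* $UV\Psi(\boldsymbol X)$ *is nonnegative or integrable.*

*Proof.* Let $\pi(i,j)=\mathbb P(Y_0=i,Y_n=j\mid\boldsymbol X)$, and set
$$\Lambda=\frac{\pi(Y'_0,Y_n'')}{\pi_0'(Y_0')\,\pi_n''(Y_n'')}.$$
The identity follows from Proposition 1(ii) by conditioning on the observations.

The probability vectors $\pi_0$ and $\pi_0'$ are proportional to $a_0(i)(M_{0,k}b_k)(i)$ and $a_0(i)(M_{0,k}b'_k)(i)$. Their distance $d$ is at most $D_{0,k}$, so their entries agree up to a factor $e^{\pm D_{0,k}}$. In the same way, $\pi(i,j)/\pi_0(i)$ and $\pi_n''(j)$ agree up to a factor $e^{\pm D_{k,n}}$. $\square$

Since $\mathbb E[\Lambda]=1$, splicing at $\lfloor n/2\rfloor$ shows that every model satisfies
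$$\alpha(n)\le\mathbb E[(1-\Lambda)^+]\le C\theta^n.\tag{2}$$

## 3 Maximal correlation and the Central Limit Theorem

In this section we determine when the joint sequence is $\rho$-mixing. The relevant assumption is:

(A2) $\mathbb E[e^{\varepsilon\Delta_0}]<\infty$ for some $\varepsilon>0$.

**Theorem 1.** *Suppose that* (A1) *and* (A2) *hold. Then* $\rho(n)\le C\theta^n$. *Moreover, for all* $U\in L^2(\mathcal P_0)$ *and* $V\in L^2(\mathcal F_n)$,
$$\mathbb E\big[|\mathrm{Cov}(U,V\mid\boldsymbol X)|\big]\le C\theta^n\|U\|_2\|V\|_2 .$$

*Proof.* It suffices to treat large $n$. Splice at $\lfloor n/2\rfloor$. Lemma 1 gives $\|\Lambda-1\|_4\le C\theta^n$, and independence gives $\|U'V''\|_2=\|U\|_2\|V\|_2$. Therefore
$$|\mathrm{Cov}(U,V)|=|\mathbb E[(\Lambda-1)U'V'']|\le C\theta^n\|U\|_2\|V\|_2 .$$
As in Lemma 2, $\pi_0(i)\pi_n(j)$ and $\pi(i,j)$ agree up to a factor $e^{\pm D_{0,n}}$. Hence
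$$\mathbb E\big[|\mathrm{Cov}(U,V\mid\boldsymbol X)|\big]\le\mathbb E[(e^{D_{0,n}}-1)|UV|]\le\|e^{D_{0,n}}-1\|_4\,\|\Lambda\|_4\,\|U\|_2\|V\|_2.\qquad\square$$

With two states, a state can be likely only if the past or the future observations favour it. This makes (A2) unnecessary for $\rho$-mixing.

**Theorem 2.** *Suppose that* (A1) *holds and* $q=2$. *Then* $\rho(n)\le C\theta^n$.

*Proof.* Let $n=4k$ and $\|U\|_2=\|V\|_2=1$. With $\theta$ from Lemma 1, put $\delta=\theta^{k/2}$ and
$$H_1=\{D_{0,k}\le\delta,\ D_{k,2k}\le\delta\},\qquad H_2=\{D_{2k,3k}\le\delta,\ D_{3k,4k}\le\delta\}.$$
Markov's inequality gives $\mathbb P(H_i^c)\le C\delta$. Let $H$ be $H_1$, $H_2$ or $H_1\cap H_2$, and splice at $k$, $3k$ or $k$, respectively. Then $|\log\Lambda|\le2\delta$ on $H$, so
$$|\mathbb E[UV\mathbf 1_H]-\mathbb E[U]\mathbb E[V]|\le\|\Lambda\mathbf 1_H-1\|_2\le C\sqrt\delta.$$
By inclusion–exclusion, it remains to bound $\mathbb E[|UV|;H_1^c\cap H_2^c]$.

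Let $t=2k$ and $L=\{a_t(Y_t)\ge1/2\}$. On $L$ we have $\pi_t(Y_t)\le2a_t(Y_t)$. Off $L$ we have $\pi_t(Y_t)\le b_t(Y_t)$, because $q=2$. The variables $u(i)=\mathbb E[U^2\mid\boldsymbol X,Y_t=i]$ and $a_t$ are jointly independent of $b_t$ and $H_2$. Thus
$$\mathbb E[U^2;L\cap H_2^c]\le2\,\mathbb P(H_2^c)\sum_i\mathbb E[a_t(i)u(i)]\le C\delta.$$
The last step uses $1=\mathbb E[U^2]\ge\sum_i\mathbb E[a_t(i)u(i)]\,\mathbb E[b_t(i)]$. The mirror argument gives $\mathbb E[V^2;L^c\cap H_1^c]\le C\delta$. Applying Cauchy–Schwarz on $L$ and on $L^c$ bounds the remaining term by $C\sqrt\delta$. $\square$

With three states, a compromise state can win although both sides disfavour it. We use this to build a state that appears only in long runs of rare observations. Superposing rare events on separated scales is a familiar device in counterexamples for mixing sequences (see [13]).

**Theorem 3.** *Let* $q\ge3$, *and let* $\mu$ *and* $G$ *satisfy* $\int e^{\varepsilon G}d\mu=\infty$ *for all* $\varepsilon>0$. *Then there is a model satisfying* (A1) *and dominated by* $G$ *such that:*

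(i) $\rho(n)=1$ *for all* $n$.

(ii) *For some square-integrable* $g$, $\ \sum_{k\ge1}\mathbb E\big[|\mathrm{Cov}(g(Z_0),g(Z_k)\mid\boldsymbol X)|\big]=\infty$.

(iii) *For some square-integrable* $g$, *the sequence* $S_n(g)$ *is not tight.*

*Proof.* For every $\varepsilon>0$ there are arbitrarily large integers $z$ with $\mu(z\le G<z+1)\ge e^{-\varepsilon z}$, since otherwise $e^{\varepsilon G/2}$ would be integrable. Put $z_1=0$ and $p_1=1/2$. For $N\ge2$ we can therefore choose integers $z_N>z_{N-1}$ such that, with
$$A_N=\{z_N\le G<z_N+1\},\qquad p_N=\mu(A_N),\qquad l_N=z_N/(2N^2),$$
the following bounds hold:
$$e^{-l_N}\le p_N^{N+1},\qquad \mu(G\ge z_N)\le p_{N-1}^N,\qquad \big(3N+2+Nq^{N+1}e^{2z_{N-1}}\big)\,p_N\le\tfrac1{12}.\tag{3}$$
For $x\in A_N$ define
$$\log m(x,i,j)=\begin{cases}l_N&(i,j)=(3,3),\\ Nl_N-\log N&(i,j)=(1,2),\\ 0&(i,j)=(1,1)\text{ or }(2,2),\\ -N^2l_N&\text{otherwise.}\end{cases}$$
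Call all remaining $x$ *neutral*, and set $m(x,i,j)=1$ there. Then $\Delta\le z_N\le G$ on $A_N$, and the neutral set has measure at least $1/2$.

Fix $N$ and write $p=p_N$, $l=l_N$. A *run* is a maximal interval $(s,s+r]$ of times with $X_t\in A_N$. Consider the products of potentials along paths $(y_s,\dots,y_{s+r})$ when $r\le N$. The constant path in state 3 has weight $e^{rl}$. Each of the $r$ paths $1\cdots12\cdots2$ has weight $e^{Nl}/N$. Every other path has weight at most 1.

Let $E_t=\{X_t\in A_N,\,Y_t=3\}$. Let $w$ be the probability that $(0,N]$ is a run and $Y_0=\dots=Y_N=3$. If a run of length $N$ has neutral neighbours, then the boundary vectors in (1) are uniform. Since $q^{N+1}e^{-Nl}\le1/24$ by (3), the constant path in state 3 then has conditional probability at least $24/49$. Also $\mathbb P(E_t\mid\boldsymbol X)\le25/49$ throughout the run. Consequently,
$$p^N/12\le w\le p^N,\qquad\text{and}\qquad\mathrm{Cov}(\mathbf 1_{E_t},\mathbf 1_{E_{t'}}\mid\boldsymbol X)\ge1/5\ \text{ within such a run.}\tag{4}$$

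The event $E_0$ can occur without a constant path on a run of length $N$ in three ways:

- The run containing 0 is longer than $N$. This has probability at most $(N+1)p^{N+1}$.
- Some $X_t$ with $|t|\le N$ lies in a set $A_{N'}$ with $N'>N$. This has probability at most $(2N+1)p^{N+1}$.
- Neither of these occurs, so that $R(a_s)R(b_{s+r})\le e^{2z_{N-1}}$, and the path has weight at most $e^{(N-1)l}$. Comparison with one path $1\cdots12\cdots2$ bounds the probability by $Nq^{N+1}e^{2z_{N-1}}e^{-l}$.

By (3) and (4), the three bounds sum to at most $w$. Hence
$$\mathbb P(E_0)\le(N+1)w,\qquad\mathbb P(E_0\cap E_k)\ge(N-|k|)\,w\quad\text{for }|k|<N.\tag{5}$$

(i) By (5), the correlation of $\mathbf 1_{E_0}$ and $\mathbf 1_{E_{n+1}}$ is at least $(N-n-1)/(N+1)-p_N$ for large $N$. This tends to 1.

(ii) Let $g(x,y)=\sum_N c_N\mathbf 1(x\in A_N,y=3)$ with $c_N^2=N^{-3}p_N^{-N}$. By (4) and (5), $\mathbb E[g(Z_0)^2]\le\sum_N(N+1)N^{-3}<\infty$. For $0<k<N$, the times $0$ and $k$ lie in a run of length $N$ with neutral neighbours with probability at least $(N-k)p_N^N/4$. These events are disjoint for different $N$. So the sum in (ii) is at least
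$$\sum_{N\ge2}c_N^2\,p_N^N\sum_{k=1}^{N-1}\frac{N-k}{20}=\sum_{N\ge2}\frac{N-1}{40N^2}=\infty.$$

(iii) Suppose that $S_n(g)$ is tight for every $g\in L^2$. The maps $g\mapsto S_n(g)$ are then a pointwise bounded family of continuous linear maps into the space of random variables with convergence in probability. By the Banach–Steinhaus theorem [14, Theorem 2.6], they are equicontinuous. So for some $\delta>0$ we have $\mathbb P(|S_n(g)|>1)\le1/2$ for all $n$ whenever $\|g\|_2\le\delta$.

Bounded functions satisfy the Central Limit Theorem by (2). It follows that $\sigma^2(g)\le C\|g\|_2^2$ for all bounded $g$. Apply this to the indicator defining $E_0$. For $|k|<N$ use (5). For $|k|\ge N$ use
$$\mathrm{Cov}(\mathbf 1_{E_0},\mathbf 1_{E_k})\ge-\min\{\mathbb P(E_0)^2,C\theta^{|k|}\}\ge-\mathbb P(E_0)(C\theta^{|k|})^{1/2}.$$
This gives $\sigma^2(g)/\|g\|_2^2\ge N^2/(N+1)-2Np_N-C$, which is unbounded in $N$. This is a contradiction. $\square$

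Theorem 2 of [3] asserts that the sum in (ii) is finite for every square-integrable $g$. Its hypotheses are finite features, ergodicity, and a Hoeffding-type inequality which, as [3] notes, covers independent observations. Part (ii) shows that this assertion is false. The first display of the proof in [3] bounds the expectation of a product of dependent factors by the product of their expectations. For bounded $g$ the step is easily repaired. For independent observations, Theorem 1 restores the full statement under (A2).

## 4 Uniform mixing

We turn to $\varphi$- and $\psi$-mixing, where the exponent in the moment condition matters:

(A3) $\mathbb E[e^{\Delta_0}]<\infty$.

### 4.1 The threshold

**Theorem 4.** *Suppose that* (A1) *and* (A3) *hold. Then the joint sequence is exponentially* $\psi$-*mixing.*

*Proof.* Let $n=2k$, $A\in\mathcal P_0$ and $B\in\mathcal F_n$. Splicing at $k$ and using $|\Lambda-1|\le e^{D_{0,k}}e^{D_{k,n}}-1$, we obtain
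$$\Big|\frac{\mathbb P(A\cap B)}{\mathbb P(A)\mathbb P(B)}-1\Big|\le\mathbb E[e^{D_{0,k}}\mid A]\;\mathbb E[e^{D_{k,n}}\mid B]-1.$$
Since $R(b_0)^{-1}\le b_0(i)/a_0^\top b_0\le R(b_0)$, the density in Proposition 1(iii) is at most $CR(b_0)$. Together with its mirror image, this yields
$$\psi(2k)\le\Big(1+C\,\mathbb E[R(b_0)(e^{D_{0,k}}-1)]\Big)\Big(1+C\,\mathbb E[R(a_k)(e^{D_{0,k}}-1)]\Big)-1.\tag{6}$$
By independence, the first expectation is at most $\mathbb E[e^{\Delta_1}]\,\mathbb E[e^{D_{1,k}}-1]$. This decays exponentially by Lemma 1. The second expectation is its mirror image. $\square$

Without (A3), the most likely explanation of a surprising state can be an arbitrarily long sequence of rare observations.

**Theorem 5.** *Let* $q\ge2$, *and let* $\mu$ *and* $G$ *satisfy* $\int e^Gd\mu=\infty$. *Then there is a model satisfying* (A1) *and dominated by* $G$ *with* $\varphi(n)=1$ *for all* $n$.

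*Proof.* Put $t_0=s_1=0$, and write $T_k=e^{t_k}$. Choose successively $s_1<t_1<s_2<t_2<\cdots$, tending to infinity, so that the sets $A_k=\{s_k\le G<t_k\}$ and $B_k=\{t_k\le G<s_{k+1}\}$ satisfy
$$\int_{A_k}e^Gd\mu\ge kT_{k-1}^2,\qquad\mu(B_k)>0,\qquad\mu(G\ge s_{k+1})\le1/T_k.$$
These sets partition $\mathcal X$. Define the potentials as follows:

- On $A_k$, let $m(x,1,j)=e^{G(x)}$ for all $j$. For $i,j\ne1$, let $m(x,i,1)=1$ and $m(x,i,j)=T_{k-1}$.
- On $B_k$, let $m(x,i,1)=1$ and $m(x,i,j)=T_k$ for all $i$ and all $j\neq1$.

Then $\Delta\le G$. Rows $2,\dots,q$ always coincide, so $b_t$ is determined by $r_t=b_t(1)/b_t(2)$. Introduce
$$w_k(r)=\frac{T_k\,(r+q-1)}{r+(q-1)T_k}\in[1,T_k].$$
If $X_1\in B_k$, then $r_0=1$. If $X_1\in A_k$, then
$$r_0=e^{G(X_1)}\,w_{k-1}(r_1)/T_{k-1}\in[1,T_k].\tag{7}$$
Furthermore, $r/q\le w_k(r)\le2r$ for $1\le r\le T_k$.

Let $Q_k$ be the law of $(X_1,X_2,\dots)$ with density proportional to $w_k(r_0)$. By (7),
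$$\mathbb E[w_k(r_0)]\ge\frac{\int_{A_k}e^Gd\mu}{qT_{k-1}}\;\mathbb E[w_{k-1}(r_1)]\ge\frac{kT_{k-1}}q.\tag{8}$$
If $X_1\notin A_k$, then $r_0\le T_{k-1}$ or $G(X_1)\ge s_{k+1}$. So $\mathbb E[w_k(r_0);X_1\notin A_k]\le2T_{k-1}+1$, and $Q_k(X_1\notin A_k)\le3q/k$. For $2\le n\le k$, equation (7) and the first inequality in (8) then give
$$Q_k(X_n\notin A_{k-n+1})\le\frac{3q}k+2q\;Q_{k-1}(X_{n-1}\notin A_{k-n+1}).$$
By induction on $n$, the left side tends to 0 as $k\to\infty$.

Now condition on the non-null event $\{X_0\in B_k,Y_0=1\}$, on which $a_0\propto(1,T_k,\dots,T_k)$. By Proposition 1(iii), the future observations have a density proportional to $w_k(r_0)\,r_0/(r_0+q-1)$. Since $r_0\ge1$, their law is at most $qQ_k$. Hence the conditional probability of $\{X_{n+1}\in A_{k-n}\}$ tends to 1 as $k\to\infty$, whereas its unconditional probability tends to 0. $\square$

Combining Theorems 1 and 3–5 with Ibragimov's theorem gives the following characterization.

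**Corollary 1.** *Fix* $\mu$, $G$ *and* $q$, *and consider all models satisfying* (A1) *and dominated by* $G$.

(i) *They are all* $\varphi$-*mixing if and only if* $\int e^Gd\mu<\infty$. *In that case they are all exponentially* $\psi$-*mixing.*

(ii) *Let* $q\ge3$. *Each of the following holds for all of them if and only if* $\int e^{\varepsilon G}d\mu<\infty$ *for some* $\varepsilon>0$: $\rho$-*mixing; summability of the expected absolute conditional covariances for every square-integrable* $g$; *convergence of* $S_n(g)$ *to a normal law, possibly degenerate, for every square-integrable* $g$.

For example, take standard Gaussian observations and $G(x)=c(1+\|x\|^p)$ with $c>0$. If $p<2$, all models are $\psi$-mixing. If $p=2$, all are $\rho$-mixing, and all are $\varphi$-mixing exactly when $c<1/2$. If $p>2$ and $q\ge3$, the Central Limit Theorem can fail.

### 4.2 A phase transition with linear features

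Uniform mixing also breaks down in a simple two-state model. Let $X_t$ have the Laplace density $e^{-|x|}/2$, and let
$$\boldsymbol\lambda^\top\boldsymbol f(x,i,j)=\lambda_1x\,\mathbf 1(i=1)+\lambda_2x\,\mathbf 1(i=j),\qquad\lambda_1,\lambda_2>0.$$

**Theorem 6.** *Suppose that* (A1) *holds. If* $\lambda_1<1$, *this model is exponentially* $\psi$-*mixing. If* $\lambda_1\ge1$, *then* $\varphi(n)=1$ *for all* $n$.

*Proof.* Put $u_t=\log(b_t(1)/b_t(2))$, $v_t=\log(a_t(1)/a_t(2))$ and $\chi(u,J)=\log\frac{e^{u+J}+1}{e^u+e^J}$. Then
$$u_{t-1}=\lambda_1X_t+\chi(u_t,\lambda_2X_t),\qquad v_t=\chi(v_{t-1}+\lambda_1X_t,\lambda_2X_t).$$
We have $|\chi(u,J)|\le\min\{|u|,|J|\}$ and $\chi(u,J)\ge\min\{u,J\}-\log2$. In particular, for every $s\ge1$,
$$|u_0|\le\lambda_1(|X_1|+\dots+|X_s|)+\lambda_2|X_s|.\tag{9}$$
The same bound holds for $|v_0|$ in terms of $X_0,X_{-1},\dots$

Let $\lambda_1<1$. Choose $r>1$ with $r\lambda_1<1$, and then $K$ with $\mathbb E[e^{r\lambda_1|X_0|};|X_0|>K]<1$. Apply (9) at the first $s$ with $|X_s|\le K$. Summing a geometric series shows that $R(b_0)=e^{|u_0|}\in L^r$, and likewise $R(a_0)\in L^r$. Since (A2) holds, the claim follows from (6), Hölder's inequality and Lemma 1.

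Let $\lambda_1\ge1$. We first show that $\ell(L)=e^{L/\lambda_1}\mathbb P(u_0\ge L)$ grows faster than every polynomial. It is positive, since $u_0\to\infty$ as $X_1\to\infty$. Put $\delta=\lambda_2/(\lambda_1+\lambda_2)$. Suppose that $\lambda_1X_1=L+\log2-s$ and $u_1\ge s$, where $0\le s\le\delta L$. Then $\lambda_2X_1\ge s$, and so $u_0\ge L$. Integrating over $X_1$ gives
$$\ell(L)\ge c\int_0^{\delta L}\ell(s)\,ds$$
with $c>0$. By induction, $\liminf_{L\to\infty}\ell(L)/L^k>0$ for every $k\ge0$.

Given $\mathcal P_0$ with $Y_0=1$ and $v_0=-L$, the future observations have a density proportional to $\omega=(1+e^{L-u_0})^{-1}$. Clearly $\mathbb E[\omega]\ge\frac12\ell(L)e^{-L/\lambda_1}$. Let $B=\{|X_{n+1}|\le K\}$ and $S=|X_1|+\dots+|X_n|$, which has a Gamma distribution. By (9) and $\lambda_1\ge1$,
$$\mathbb E[\omega;B]\le e^{(\lambda_1+\lambda_2)K}\,\mathbb E\big[\min\{1,e^{S-L/\lambda_1}\}\big]=O(L^ne^{-L/\lambda_1}).$$
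Thus the conditional probability of $B$ tends to 0 as $L\to\infty$.

Arbitrarily large $L$ occur with positive probability. Indeed, $v_{-1}\to\infty$ as $X_{-1}\to\infty$, and then $v_0\to\lambda_2X_0$, which can be arbitrarily negative. Hence $\varphi(n)\ge\mathbb P(B)$ for every $K$. $\square$

## 5 Mixing of the hidden states

The events used in Theorems 3, 5 and 6 involve the observations. In this section we show that the hidden states alone mix uniformly, with no assumption on the tails.

A *constraint* is an event $\Gamma=\{Y_t\in I_t\text{ for all }t\}$, where the sets $I_t\subset\mathcal Y$ are nonempty and all but finitely many equal $\mathcal Y$. Write $\Gamma_{>t}$ and $\Gamma_{<t}$ for its parts after and before time $t$. Let
$$h_t(i)=\mathbb P(\Gamma_{>t}\mid\boldsymbol X,Y_t=i),\qquad H_t=\mathbb E[\max_ih_t(i)],$$
and define $\bar h_t$ and $\bar H_t$ in the same way from $\Gamma_{<t}$. No constant in this section depends on the constraint or on $t$.

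**Lemma 3.** *Under* (A1), *there is* $\kappa>0$ *such that* $\mathbb E[b_t(i)h_t(i)]\ge\kappa H_t$ *for all* $i$, *and* $H_t\ge\kappa H_{t+1}$.

*Proof.* By (1),
$$h_t(i)=\sum_{j\in I_{t+1}}\frac{m(X_{t+1},i,j)\,b_{t+1}(j)}{(M_{t+1}b_{t+1})(i)}\;h_{t+1}(j).$$
Put $W_t=\sum_{j\in I_t}\mathbb E[b_t(j)h_t(j)]$ and $c=\mathbb E[e^{-\Delta_0}]/q$. Multiplying by $b_t(i)$ and using independence gives $\mathbb E[b_t(i)h_t(i)]\ge cW_{t+1}$. In particular, $W_t$ and $H_t$ are both at least $cW_{t+1}$.

Choose $K\ge1$ with $\mathbb P(e^{\Delta_0}>K)\le c/2$. If $e^{\Delta_{t+1}}\le K$, the fraction above is at most $Kb_{t+1}(j)$. In any case, $h_t(i)\le\max_jh_{t+1}(j)$. Hence $H_t\le\frac c2H_{t+1}+KW_{t+1}$, and
$$\frac{H_t}{W_{t+1}}\le\frac12\,\frac{H_{t+1}}{W_{t+2}}+K.$$
The left side equals 1 for large $t$, so it never exceeds $2K$. Both claims follow with $\kappa=c^2/(2K)$. $\square$

Lemma 3, its mirror image and Proposition 1 give
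$$\mathbb P(\Gamma_{<t},\,Y_t=i,\,\Gamma_{>t})\ge\kappa^2\bar H_tH_t,\qquad\mathbb P(\Gamma\mid\boldsymbol X)\le\max_i\bar h_t(i)\,\max_jh_{t+k}(j)\quad(k\ge0).$$
Therefore, for $i\in I_t$ and every nonnegative function $\Psi$ of $X_{t+1},\dots,X_{t+k}$,
$$\mathbb P(Y_t=i\mid\Gamma)\ge\kappa^2,\qquad\mathbb E[\Psi\mid\Gamma]\le\kappa^{-k-2}\,\mathbb E[\Psi].\tag{10}$$
Given both $\mathcal P_t$ and $\Gamma$, the future observations have density $b_t(Y_t)h_t(Y_t)/(N_t\,a_t^\top b_t)$, where $N_t$ is the normalizing constant. Lemma 3 similarly gives
$$\kappa H_t\le N_t\le\frac{H_t}{\min_ia_t(i)},\qquad\mathbb E[\Psi\mid\mathcal P_t,\Gamma]\le\frac{\kappa^{-k-1}}{\min_ia_t(i)}\,\mathbb E[\Psi].\tag{11}$$
So knowledge of the hidden states inflates the law of the observations by at most a fixed factor per time point. The proof of the next theorem combines this with stepwise maximal coupling, as in [15], and with repeated coupling attempts from a small set, in the spirit of [16].

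**Theorem 7.** *Suppose that* (A1) *holds. Let* $A\in\sigma(Y_t:t\le0)$ *and* $B\in\sigma(Y_t:t>n)$, *and let* $\Gamma$ *be a constraint on* $Y_1,\dots,Y_n$. *Then*
$$|\mathbb P(A\cap B\mid\Gamma)-\mathbb P(A\mid\Gamma)\,\mathbb P(B\mid\Gamma)|\le C\theta^n\,\mathbb P(A\mid\Gamma)\,\mathbb P(B\mid\Gamma).$$
*In particular,* $\boldsymbol Y$ *is exponentially* $\psi$-*mixing.*

*Proof.* It suffices to show that any two constraints $\Gamma,\Gamma'$ which coincide at all positive times satisfy
$$|\mathbb P(Y_t=i\mid\Gamma)-\mathbb P(Y_t=i\mid\Gamma')|\le C\theta^t\qquad(t\ge1).\tag{12}$$
To see this, let $A$ and $B$ prescribe finitely many states. Expand $\mathbb P(B\mid A\cap\Gamma)$ and $\mathbb P(B\mid\Gamma)$ by the chain rule. All factors are at least $\kappa^2$ by (10). So (12) bounds the absolute logarithm of their ratio by $C\sum_{t>n}\theta^t$. General $A$ and $B$ follow by additivity and approximation.

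*The coupling.* We couple $\boldsymbol Z\sim\mathbb P(\cdot\mid\Gamma)$ and $\boldsymbol Z'\sim\mathbb P(\cdot\mid\Gamma')$. Draw the two pasts up to time 0 independently. At each later time, use a maximal coupling of the two one-step conditional laws. Given the joint past, each copy then retains its own conditional law.

Choose $K>0$ with $2\,\mathbb P(\Delta_0>K)^{1/4}\le\kappa/2$. Call $t$ *good* if $\Delta_t\le K$, and *bad* otherwise. At good times, $\min_ia_t(i)\ge\eta:=e^{-K}/q$. Under $\mathbb P$, the probability of at least $k/4$ bad times in $(s,s+k]$ is at most $(\kappa/2)^k$. By (10) and (11),
$$\text{at least }k/4\text{ times in }(s,s+k]\text{ are bad with probability at most }C2^{-k}.\tag{13}$$
This holds for either copy, and also given its past up to a good time $s$. In particular, the first positive time that is good for both copies has an exponential tail.

*One attempt.* Let $s>0$ be good for both copies, and write $\mathbb P_s,\mathbb E_s$ for conditioning on the joint past up to $s$. Let $T$ be the first $t>s$ with $Z_t\ne Z_t'$. Using the matrices of the first copy, put
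$$d_t=d(M_{s,t}^\top a_s,\,M_{s,t}^\top a_s').$$
Then $d_s\le2K$, the sequence $d_t$ is nonincreasing, and each good time contracts it by the factor $\tanh(K/2)$. By (13), $\mathbb E_s[d_t]\le C\theta^{t-s}$.

Given the past up to $t\ge s$, the future $(Z_r)_{r>t}$ of the first copy has density
$$\frac{m(X_{t+1},Y_t,Y_{t+1})}{N_t\;a_t^\top M_{t+1}b_{t+1}}$$
with respect to the following measure: draw the observations independently from $\mu$, draw $Y_{t+1}$ from $b_{t+1}$, continue with the transitions of (1), and restrict to $\Gamma_{>t}$. This reference measure is the same for both copies.

Consider the ratio of the second copy's density to the first. At $t=s$, it is at least $\kappa\eta^2e^{-\Delta_{s+1}}$ by (11). For $s<t<T$, we have $Y_t=Y_t'$ and $d(a_t,a'_t)=d_t$. The ratio then has mean 1 and varies by a factor of at most $e^{d_t}$, so it is at least $e^{-d_t}$.

These lower bounds pass to the one-step laws. A maximal coupling puts the minimum of the two laws on the diagonal, so
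$$\mathbb P_s(T=t+1)\le\mathbb E_s[d_t]\le C\theta^{t-s}\qquad(t>s),$$
$$\mathbb P_s(T=\infty)\ge\kappa\eta^2\,\mathbb E_s\Big[\exp\Big(-\Delta_{s+1}-\sum_{t>s}d_t\Big)\Big]\ge\delta$$
for a constant $\delta>0$. The last bound holds because $\sum_{t>s}d_t$ has uniformly bounded mean, and $\Delta_{s+1}$ is uniformly tight by (11).

*Repeated attempts.* If $T<\infty$, start again at the first time $s'\ge T$ that is good for both copies. If $s'>s+2k$, then either $T>s+k$, or one copy has at least $k/2$ bad times in $(s,s+2k]$. Hence $\mathbb P_s(T<\infty,\ s'>s+2k)\le C\theta^k$. Since $\mathbb P_s(T<\infty)\le1-\delta$, a sufficiently small constant $\gamma>0$ satisfies
$$\mathbb E_s[e^{\gamma(s'-s)};\,T<\infty]\le1-\delta/2.$$
Some attempt succeeds almost surely. For small $\gamma$, its starting time $s^*$ satisfies $\mathbb E[e^{\gamma s^*}]\le C\sum_{j\ge0}(1-\delta/2)^j<\infty$. The copies agree at all times after $s^*$, which proves (12). $\square$

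By (10) and (12), the probabilities $\mathbb P(Y_0=i\mid Y_{-1},\dots,Y_{-n})$ are bounded away from zero and converge uniformly at an exponential rate. Thus the law of $\boldsymbol Y$ is a Gibbs measure with a Hölder continuous potential, even in the models of Theorems 3 and 5.

## 6 Conclusions

We have determined how heavy the tails of the features may be before a Conditional Markov Chain with independent observations can lose its mixing properties. The joint sequence has two thresholds. Some exponential moment is needed to guarantee $\rho$-mixing and the Central Limit Theorem once there are three states, and the exponential moment of order one is needed to guarantee $\varphi$- and $\psi$-mixing. The hidden states alone have no threshold.

These conditions are exact for classes of models with a common bound $G$. An individual model may mix without them, as Theorem 6 shows for $\lambda_1<1$ and large $\lambda_2$. Open problems include a necessary and sufficient condition for a single model, the corresponding thresholds for dependent observations, and whether polynomial features of Gaussian observations can destroy $\rho$-mixing.
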